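\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\defeq}{\overset{\text{def}}{=}}

\title{A Short Proof that Defection-Free Collaboration\\ Reaches the Nash Bargaining Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the algorithm of Werner, Karimireddy and Jordan by which two competing firms train models together, never lose revenue, and approach the Nash bargaining solution. We first write both revenues in terms of a single decreasing function of the ratio of the firms' qualities. We next observe that neither the weaker firm's quality nor the stronger firm's revenue ever passes its value at the bargaining solution. These facts give a short, self-contained proof of the convergence theorem and of the accompanying no-defection guarantee, with no step verified numerically. The proof also gives explicit constants and shows that the stronger firm's training need not be slowed down.
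\end{abstract}

\section{Introduction}
A participant in a collaborative learning system stays only while staying pays, and training protocols have to be designed with this in mind \cite{blum,han}. The requirement is especially delicate when the participants sell to the same customers, since a better model for one can mean less income for another. Werner, Karimireddy and Jordan \cite{wkj} treat the case of a high-quality firm and a low-quality firm that compete on price. Their algorithm limits, round by round, how far the low-quality firm may improve. Their main theorem bounds the gap between the Nash bargaining objective after $T$ rounds and its optimum. The bound is a gradient descent term plus the error in the ratio of the two qualities, and their other results show that this error can be driven to zero with neither firm losing revenue.

In this paper, we give a simpler proof of the theorem and of these other results. The analysis in \cite{wkj} bounds the growth of the quality ratio in each round from below by a logarithm and sums these bounds. To do so, it limits the high-quality firm to a gain of about $3\%$ per round, and it treats two ranges of starting points separately. Six steps of that analysis, one of them in the proof of the main theorem itself, are checked on plots. Our argument does not estimate the progress of the ratio in individual rounds at all.

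\paragraph{Motivating Example.} Two companies sell speech recognizers. Whenever the leader's product improves, it helps its rival to catch up until its own revenue is back where it began. Whether the leader reaches the best attainable quality in one round or in a thousand, it ends with the same revenue, so the rival ends with the same quality. A bargaining solution must leave the leader at least its starting revenue. It therefore cannot award the rival a higher quality than this process delivers, and the rival only has to stop in time.

\paragraph{Our Contributions.} We keep the model and the algorithm of \cite{wkj} and replace the analysis.
\begin{enumerate}
\item We first show that only the high-quality firm's revenue needs protecting. The low-quality firm's revenue is then protected by an identity, which replaces the graphical comparison of the roots of two quadratics (Proposition~\ref{prop:safe}).
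\item We next prove convergence by one induction on two inequalities. This replaces the logarithmic bound, the three plots supporting it, the slowed learning rates, and the split by starting point (Proposition~\ref{prop:conv}).
\item We obtain the main theorem from a first-order estimate with explicit constants, in place of a second-order Taylor expansion with plotted derivative bounds (Theorem~\ref{thm:main}). The second term of the bound is then absorbed by the first (Corollary~\ref{cor:rate}).
\end{enumerate}

\subsection{Related Work}
Federated learning among market rivals is studied in \cite{wu,huang}, and data sharing among them in \cite{tsoy,colin}. In particular, Tsoy and Konstantinov \cite{tsoy} use Nash bargaining \cite{nash} to decide how much two firms share. Closest to our work is \cite{wkj}, which contains the only earlier proof of the theorem that we know. We take from it the algorithm, the derivation of its threshold from the high-quality firm's revenue constraint, the idea of halting the low-quality firm at the optimal ratio, and the division of the final error into a quality term and a ratio term. The market is the classical vertically differentiated duopoly \cite{ronnen,choi}, where the revenue formulas, the use of the quality ratio and the critical ratio $4/7$ are all standard. The gradient descent estimate is also standard; see \cite[Theorem 3.4]{handbook} for constant learning rates. What we add is the pair of invariants in Proposition~\ref{prop:conv} and the shorter arguments around it.

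\section{Collaborative Learning in a Duopoly}
\subsection{Model}
\subsubsection{Notation and assumptions}
\begin{enumerate}
\item The shared loss $f\ge 0$, the average of the two firms' losses, is convex and $L$-smooth and has a minimizer $x^*$. The algorithm uses no projections, so the domain of $f$ is $\mathbb{R}^d$, or any convex subset preserved by gradient steps with learning rate at most $1/L$.
\item A model $x$ has quality $q(x)\defeq 1-f(x)$. The best attainable quality is $\bar q\defeq q(x^*)\le 1$.
\item After round $t$ the firms hold models $x_{l,t},x_{h,t}$ of qualities $q_{l,t},q_{h,t}$, where $0\le q_{l,0}<q_{h,0}$. We write $\rho\defeq q_l/q_h$. A subscript $t$ on any quantity denotes its value after round $t$.
\end{enumerate}

\subsubsection{Equilibrium quantities}
A consumer of type $\theta$, uniform on $[0,1]$, gains $\theta q-p$ from buying quality $q$ at price $p$, and may buy nothing. The demands are thus $D_h=1-\frac{p_h-p_l}{q_h-q_l}$ and $D_l=\frac{p_h-p_l}{q_h-q_l}-\frac{p_l}{q_l}$. Each firm sets its price to maximize its revenue, $U_h=p_hD_h$ or $U_l=p_lD_l$. The first-order conditions $2p_h=p_l+q_h-q_l$ and $2p_l=\rho p_h$ give $p_h=2q_h\frac{1-\rho}{4-\rho}$ and $D_h=2D_l=\frac{2}{4-\rho}$. Hence
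\begin{equation}\label{eq:U}
U_h=q_h\,g(\rho),\qquad 4U_l=\rho\,U_h=q_l\,g(\rho),\qquad\text{where } g(\rho)\defeq\frac{4(1-\rho)}{(4-\rho)^2}.
\end{equation}
These are the revenues used in \cite{wkj}, and they extend by continuity to all $\rho\in[0,1]$. We have $g(0)=\frac14$ and $g(1)=0$, and $-g'(\rho)=4(2+\rho)/(4-\rho)^3$ increases from $\frac18$ to $\frac49$. So on $[0,1]$,
\begin{equation}\label{eq:g}
0\le g\le \tfrac14\qquad\text{and}\qquad \tfrac18\le -g'\le\tfrac12 .
\end{equation}

\section{Defection-Free Collaborative Learning}
We now recall the target of the algorithm and the algorithm itself, and then state the guarantees.

\subsection{Nash bargaining}
A \emph{Nash bargaining solution} $(q_l^*,q_h^*)$ maximizes
\[
N(q_l,q_h)\defeq (U_l-U_{l,0})(U_h-U_{h,0})\qquad\text{subject to}\qquad U_l\ge U_{l,0},\quad U_h\ge U_{h,0},
\]
over $(\rho,q_h)\in[0,1]\times[0,\bar q]$. One exists by compactness. We fix it and write $\rho^*,U_l^*,U_h^*$ for the corresponding ratio and revenues.

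\begin{prop}[Location of the bargaining solution]\label{prop:nash}
$q_h^*=\bar q$ and $\rho^*\le \frac47$.
\end{prop}
\begin{proof}
We have $U_h^*\ge U_{h,0}>0$. No point gives both firms strictly more revenue, since it would have larger $N$. If $q_h^*<\bar q$, raise $q_h$ to $\bar q$ and raise $\rho$ so slightly that $U_h>U_h^*$. Then also $U_l=\rho U_h/4>U_l^*$, a contradiction. If $\rho^*>\frac47$, lowering $\rho$ to $\frac47$ raises both revenues, because $g'<0$ and $(\rho g)'=4(4-7\rho)/(4-\rho)^3$.
\end{proof}

Algorithm~\ref{alg} is the method of \cite{wkj}. In round $t$, it caps the low-quality firm's quality at
\begin{equation}\label{eq:cap}
\hat q_{l,t}\defeq B\Big(\rho_{t-1},\frac{q_{h,t}}{q_{h,t-1}}\Big)\,q_{h,t},\qquad
B(a,b)\defeq 4-\frac{b-\sqrt{b^2-12kb}}{2k}\quad\text{with } k=\frac{1-a}{(4-a)^2}.
\end{equation}

\begin{algorithm}[ht]
\caption{Defection-Free Collaborative Learning \cite{wkj}}\label{alg}
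\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Choose $\alpha_{h,t}\in(0,1/L]$ and let $x_{h,t}=x_{h,t-1}-\alpha_{h,t}\nabla f(x_{h,t-1})$.
\State $x_{l,t}\gets x_{l,t-1}$.
\If{$q_{l,t-1}<q_l^*$ and $q_{l,t-1}\le\rho^*q_{h,t}$}
\While{$q(x_{l,t})\le \hat q_{l,t}$}
\State Choose $\alpha_{l,t}$ and let $x_{l,t}\gets x_{l,t}-\alpha_{l,t}\nabla f(x_{l,t})$.
\EndWhile
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We follow two conventions from the proofs in \cite{wkj}. First, revenues are compared at the ends of consecutive rounds. Second, the inner loop is not required to cross the cap. Its learning rates may bring it to rest at any quality up to $\hat q_{l,t}$, and the round then ends, as in Case~1 of the proof of \cite[Proposition 5]{wkj}. Theorem~\ref{thm:main} depends on neither convention.

\subsection{Theory and analysis}\label{sec:theory}
Throughout, the high-quality firm's learning rates $\alpha_{h,t}\in(0,1/L]$ are arbitrary, and
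\[
\varepsilon_T\defeq\frac{\|x_{h,0}-x^*\|^2}{2\sum_{t=1}^T\alpha_{h,t}}.
\]
We let the low-quality firm train until it meets either the cap or the optimal ratio:
\begin{equation}\label{eq:rule}
q_{l,t}=\max\{q_{l,t-1},\,\tau_t\},\qquad\text{where } \tau_t\defeq\min\{\hat q_{l,t},\ \rho^*q_{h,t}\}.
\end{equation}
Our first proposition says that this can be done and that it gives neither firm a reason to leave. It implies \cite[Proposition 3]{wkj}.

\begin{prop}[No loss of revenue]\label{prop:safe}
From any starting point, the low-quality firm can choose its learning rates in Algorithm~\ref{alg} so that each round takes finitely many steps and ends at \eqref{eq:rule}. With this choice, $0\le\rho_t<1$, $U_{h,t}\ge U_{h,t-1}$ and $U_{l,t}\ge U_{l,t-1}$ for all $t\geq 1$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Since qualities never fall, convergence requires $q_{l,0}\le q_l^*$. The next proposition, which implies \cite[Proposition 5]{wkj}, shows that this condition suffices.

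\begin{prop}[Approach to the bargaining solution]\label{prop:conv}
Suppose that $q_{l,0}\le q_l^*$ and that the low-quality firm follows \eqref{eq:rule}. Then for all $t$,
\begin{equation}\label{eq:inv}
q_{l,t}\le q_l^*\qquad\text{and}\qquad U_{h,t}\le U_h^*.
\end{equation}
Moreover, $0\le q_h^*-q_{h,T}\le\varepsilon_T$ and $q_h^*\,|\rho^*-\rho_T|\le 2\varepsilon_T$. In particular, $(q_{l,T},q_{h,T})\to(q_l^*,q_h^*)$ whenever $\sum_t\alpha_{h,t}=\infty$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

We come to the main theorem. Since $q_h^*\le1$, the following is \cite[Theorem 1]{wkj} with explicit absolute constants. It needs neither the hypothesis $q_{l,0}\le q_l^*$ made there nor the rule \eqref{eq:rule}.

\begin{theorem}[Rate of convergence]\label{thm:main}
Every $T$-round run of Algorithm~\ref{alg} that ends in the domain $0\le q_l\le q_h$ of $N$ satisfies
\[
N(q_l^*,q_h^*)-N(q_{l,T},q_{h,T})\le\frac{\|x_{h,0}-x^*\|^2}{64\sum_{t=1}^T\alpha_{h,t}}+\frac{q_h^*}{16}\,|\rho^*-\rho_T|.
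\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{cor}\label{cor:rate}
Suppose that $q_{l,0}\le q_l^*$ and that the low-quality firm follows \eqref{eq:rule}. Then neither firm ever loses revenue, and for every $T\ge1$,
\[
N(q_l^*,q_h^*)-N(q_{l,T},q_{h,T})\le\frac{5\,\|x_{h,0}-x^*\|^2}{64\sum_{t=1}^T\alpha_{h,t}}.
\]
With $\alpha_{h,t}=1/L$, the right-hand side is $5L\|x_{h,0}-x^*\|^2/(64T)$.
\end{cor}
\begin{proof}
Combine Propositions~\ref{prop:safe} and~\ref{prop:conv} with Theorem~\ref{thm:main}. The gap is at most $\varepsilon_T/32+2\varepsilon_T/16=5\varepsilon_T/32$.
\end{proof}

This implies \cite[Corollary 1]{wkj}, which assumes $T\gtrsim L\|x_{h,0}-x^*\|^2/\epsilon$ and has the additional term $(4-5\rho^*)\log\frac{q_h^*}{q_h^*-\epsilon}$ on the right. That term is nonnegative because $\rho^*\le\frac47$.

\begin{thebibliography}{99}
\bibitem{blum} A. Blum, N. Haghtalab, R. L. Phillips, and H. Shao, ``One for one, or all for all: Equilibria and optimality of collaboration in federated learning,'' in \emph{International Conference on Machine Learning}, 2021.
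\bibitem{han} M. Han, K. K. Patel, H. Shao, and L. Wang, ``On the effect of defections in federated learning and how to prevent them,'' preprint, 2023.
\bibitem{wkj} M. Werner, S. P. Karimireddy, and M. Jordan, ``Defection-free collaboration between competitors in a learning system,'' arXiv:2406.15898, 2024.
\bibitem{wu} X. Wu and H. Yu, ``MarS-FL: Enabling competitors to collaborate in federated learning,'' arXiv:2110.13464, 2021.
\bibitem{huang} C. Huang, J. Dachille, and X. Liu, ``Technical report: Coopetition in heterogeneous cross-silo federated learning,'' arXiv:2408.11355, 2024.
\bibitem{tsoy} N. Tsoy and N. Konstantinov, ``Strategic data sharing between competitors,'' in \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2305.16052.
\bibitem{colin} M. Colin-Mourre, F. Garrido-Lucero, and P. Loiseau, ``Pareto-optimal and strategyproof data-sharing between competitors,'' arXiv:2611.26108, 2026.
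\bibitem{nash} J. F. Nash, ``The bargaining problem,'' \emph{Econometrica}, vol. 18, pp. 155--162, 1950.
\bibitem{ronnen} U. Ronnen, ``Minimum quality standards, fixed costs, and competition,'' \emph{RAND Journal of Economics}, vol. 22, pp. 490--504, 1991.
\bibitem{choi} C. J. Choi and H. S. Shin, ``A comment on a model of vertical product differentiation,'' \emph{Journal of Industrial Economics}, vol. 40, pp. 229--231, 1992.
\bibitem{handbook} G. Garrigos and R. M. Gower, ``Handbook of convergence theorems for (stochastic) gradient methods,'' arXiv:2301.11235, 2023.
\end{thebibliography}

\appendix
\section{Proofs}
\subsection{Two preliminary lemmas}
The first lemma is the textbook bound for gradient descent. The second reverses the computation by which \cite{wkj} arrives at \eqref{eq:cap}, and it is the only place where we use the formula for $B$.

\begin{lemma}[Gradient descent]\label{lem:gd}
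If $x_t=x_{t-1}-\alpha_t\nabla f(x_{t-1})$ with $\alpha_t\in(0,1/L]$, then $q(x_t)$ is nondecreasing and $\bar q-q(x_T)\le\|x_0-x^*\|^2/(2\sum_{t=1}^T\alpha_t)$.
\end{lemma}
\begin{proof}
Let $v=\nabla f(x_{t-1})$. Smoothness gives $f(x_t)\le f(x_{t-1})-\frac{\alpha_t}{2}\|v\|^2$, so by convexity
\[
2\alpha_t\big(f(x_t)-f(x^*)\big)\le 2\alpha_t\langle v,x_{t-1}-x^*\rangle-\alpha_t^2\|v\|^2=\|x_{t-1}-x^*\|^2-\|x_t-x^*\|^2 .
\]
Sum over $t\le T$ and use $f(x_T)\le f(x_t)$.
\end{proof}

Since $q_h^*=\bar q$, it follows that in every run $q_{h,t}$ is nondecreasing and
\begin{equation}\label{eq:delta}
0\le\delta\defeq q_h^*-q_{h,T}\le\varepsilon_T .
\end{equation}

\begin{lemma}[The cap conserves revenue]\label{lem:cap}
If $0\le\rho_{t-1}<1$, then $q_{l,t-1}\le\hat q_{l,t}<q_{h,t}$ and $U_h(\hat q_{l,t},q_{h,t})=U_{h,t-1}$.
\end{lemma}
\begin{proof}
Let $a=\rho_{t-1}$ and $b=q_{h,t}/q_{h,t-1}\ge1$. As $g$ decreases continuously to $g(1)=0$, some $r\in[a,1)$ satisfies $b\,g(r)=g(a)$. The quality $rq_{h,t}$ then has all the stated properties, so it suffices to check that $r=B(a,b)$. With $z=4-r$ and $k=g(a)/4\le\frac1{16}$, the equation for $r$ reads $kz^2-bz+3b=0$. Its roots sum to $b/k\ge16$ and $z\le4$, so $z$ is the smaller root. This is \eqref{eq:cap}.
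\end{proof}

\subsection{Proofs for Section \ref{sec:theory}}\label{app:main}
\begin{proof}[Proof of Proposition \ref{prop:safe}]
Assume inductively that $0\le\rho_{t-1}<1$. If $\tau_t\le q_{l,t-1}$, the low-quality firm stays where it is. Otherwise $q_{l,t-1}<\tau_t\le\rho^*q_{h,t}\le q_l^*<\bar q$. So the test in line 4 passes, and by Lemma~\ref{lem:gd} finitely many steps with learning rate $1/L$ reach or exceed quality $\tau_t$. By continuity, the first step to do so can be shortened to land exactly on $\tau_t$. This realizes \eqref{eq:rule}.

Lemma~\ref{lem:cap} now gives $q_{l,t-1}\le q_{l,t}\le\hat q_{l,t}<q_{h,t}$. Hence $0\le\rho_t<1$, and since $g$ decreases, $U_{h,t}\ge U_h(\hat q_{l,t},q_{h,t})=U_{h,t-1}$. For the other firm, use the two factorizations in \eqref{eq:U},
\[
4U_l=\rho\cdot U_h=q_l\cdot g(\rho).
\]
If $\rho_t\ge\rho_{t-1}$, neither factor of the first product has fallen. If $\rho_t\le\rho_{t-1}$, neither factor of the second has fallen. All factors are nonnegative, so $U_{l,t}\ge U_{l,t-1}$.
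\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conv}]
At $t=0$, the first inequality in \eqref{eq:inv} is the hypothesis and the second is a constraint of the bargaining problem. Suppose both hold at $t-1$. By \eqref{eq:rule}, $q_{l,t}\le\max\{q_{l,t-1},\rho^*q_{h,t}\}\le q_l^*$. Also by \eqref{eq:rule}, either $q_{l,t}\ge\hat q_{l,t}$ or $\rho_t\ge\rho^*$. In the first case $U_{h,t}\le U_{h,t-1}\le U_h^*$ by Lemma~\ref{lem:cap}. In the second, $U_{h,t}=q_{h,t}\,g(\rho_t)\le q_h^*\,g(\rho^*)=U_h^*$. This proves \eqref{eq:inv}.

At time $T$, \eqref{eq:inv} says that $(q_h^*-\delta)\rho_T\le q_h^*\rho^*$ and $(q_h^*-\delta)g(\rho_T)\le q_h^*g(\rho^*)$. Since $\rho_T\le1$ and $g\le\frac14$,
\[
q_h^*(\rho_T-\rho^*)\le\delta\qquad\text{and}\qquad q_h^*\big(g(\rho_T)-g(\rho^*)\big)\le\delta/4 .
\]
When $\rho_T\le\rho^*$, \eqref{eq:g} gives $g(\rho_T)-g(\rho^*)\ge(\rho^*-\rho_T)/8$. So the two inequalities together yield $q_h^*|\rho^*-\rho_T|\le2\delta$, and \eqref{eq:delta} finishes the proof.
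\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:U}, $U_h$ and $4U_l$ both have the form $q_h\varphi(\rho)$, with $\varphi=g$ and $\varphi=\rho g$ respectively. In both cases \eqref{eq:g} gives $0\le\varphi\le\frac14$ and $|\varphi'|\le\frac12$, because the two terms of $(\rho g)'=g+\rho g'$ have opposite signs. Therefore
\[
\big|q_h^*\varphi(\rho^*)-q_{h,T}\,\varphi(\rho_T)\big|\le\delta\,\varphi(\rho_T)+q_h^*\big|\varphi(\rho^*)-\varphi(\rho_T)\big|\le E\defeq\frac{\delta}{4}+\frac{q_h^*}{2}\,|\rho^*-\rho_T| .
\]
So each factor of $4N=(4U_l-4U_{l,0})(U_h-U_{h,0})$ changes by at most $E$ between $(q_{l,T},q_{h,T})$ and $(q_l^*,q_h^*)$. Each factor also lies in $[-\frac14,\frac14]$, so the product changes by at most $E/2$. Thus
\[
N(q_l^*,q_h^*)-N(q_{l,T},q_{h,T})\le\frac E8=\frac{\delta}{32}+\frac{q_h^*}{16}\,|\rho^*-\rho_T| ,
\]
and $\delta\le\varepsilon_T$ by \eqref{eq:delta}.
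\end{proof}

\end{document}
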